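\documentclass[aps,onecolumn,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\lm}{{\vdash}}
\newcommand{\rmk}{{\dashv}}
\newcommand{\bl}{\mathtt{b}}

\begin{document}

\title{Thermodynamic costs of Turing machines with local rules and bounded memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kolchinsky and Wolpert showed that a computable realization of a Turing machine generates at least $K(x|y)$ bits of heat, up to a constant, when it maps $x$ to $y$. The realization that attains this bound is uncomputable and is not required to act locally. We study classical machines that follow a finite table of local stochastic rules with linear-space computable parameters. We show that their minimal heat is set by the \emph{space-bounded} Kolmogorov complexity $K^S(x|y)$. Suppose that an autonomous machine, whenever it has at least $s$ tape cells, generates bounded total heat and settles on $y$ with probability at least $1/2$. Then it generates at least $K^{O(s)}(x|y)$ bits in going from $x$ to $y$, up to a constant that depends on the machine. An externally clocked machine that succeeds with probability at least $1/2$, in $s$ cells and $2^{O(s)}$ steps, obeys the same bound on average over its successful runs, with $s\,\mathrm{polylog}\,s$ in place of $s$. Conversely, for every constructible space bound $s$ that suffices for the computation, one machine of each kind generates $K^s(x|y)+O(1)$ bits on every input, using $O(s)$ cells. These machines may be very slow. The new lower bound implies the earlier one for computable realizations. For machines with linear memory, it exceeds the earlier one by $n-O(1)$ bits on the erasure of certain $n$-bit strings.
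\end{abstract}

\maketitle

\section{Introduction}

Landauer observed that discarding information has a price in heat~\cite{landauer}, and Bennett showed how to compute without discarding any~\cite{bennett73,bennett82}. Zurek then proposed a price for an individual computation~\cite{zurek}. Turning a string $x$ into a string $y$ should cost $K(x|y)$ bits of heat, where $K$ is conditional Kolmogorov complexity and one bit of heat is $kT\ln2$.

Kolchinsky and Wolpert~\cite{KW} made this proposal into a theorem of stochastic thermodynamics. They consider physical processes that realize the input-output map $f$ of a Turing machine (TM), and write $Q(x)$ for the heat generated on input $x$. Their main bound says that, whenever $Q$ is computable,
\begin{equation}
Q(x)\ge K(x|f(x))-K(Q)-K(f)-O(1).
\label{eq:KW}
\end{equation}
They also show that the second law permits a \emph{dominating realization}, whose heat is exactly $K(x|f(x))$.

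Two gaps remain, both pointed out in Ref.~\cite{KW}. The dominating realization is uncomputable. Moreover, the processes considered there may couple all tape cells at once, whereas a TM repeats a finite set of local operations. Thus Eq.~\eqref{eq:KW} does not determine the least heat of a machine that works step by step. In this paper we determine it in terms of the machine's memory.

\subsection{Summary of results}

We consider two kinds of machine, each specified by finitely many local rules with linear-space computable parameters. An \emph{autonomous} machine is a Markov process with fixed rates that obey local detailed balance. It must generate bounded total heat and settle on its output. A \emph{clocked} machine repeats an externally driven stochastic step that obeys the second law. Its running time is at most exponential in its memory. Precise definitions are in Sec.~\ref{sec:phys}. We write $K^S(x|y)$ for the length of a shortest program that prints $x$ from $y$ using $S$ cells of work space.

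\medskip\noindent
(1) \emph{Locality costs a constant} (Theorem~\ref{thm:build}). Every computable heat function allowed by the second law is generated, up to an additive constant, by a machine of each kind. The machine uses a constant times the memory needed to evaluate $f$ and the heat function, with the heat written in unary.

\medskip\noindent
(2) \emph{A stronger lower bound} (Theorem~\ref{thm:lower}). If a machine $B$ maps $x$ to $y$ in space $s$ with probability at least $1/2$, then its mean heat on successful runs obeys
\begin{equation}
Q\ge K^{S}(x|y)-K(B)-O(1).
\label{eq:main}
\end{equation}
Here $S=O(s)$ for autonomous machines and $S=O(s\,\mathrm{polylog}\,s)$ for clocked machines. Since $K^S\ge K$, this and the first result imply Eq.~\eqref{eq:KW}.

\medskip\noindent
(3) \emph{A dominating realization with finitely many rules} (Theorem~\ref{thm:dom}). For each constructible space bound $s$ that suffices to compute $f$, there is a machine of each kind that uses space $O(s)$ and generates $K^s(x|f(x))+O(1)$ bits on every input. Up to an additive constant, no autonomous machine with space $o(s)$ generates less.

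\medskip\noindent
(4) \emph{A tradeoff between heat and space} (Proposition~\ref{prop:erase}). For the erasure of certain $n$-bit strings, Eq.~\eqref{eq:KW} gives a constant, while Eq.~\eqref{eq:main} gives $n$ minus a constant for every machine with linear memory. Erasure also shows that $o(s)$ in the third result cannot be replaced by $O(s)$.

\medskip
Sections~\ref{sec:ait} and~\ref{sec:phys} give the computational and physical background. The results are presented in Secs.~\ref{sec:local}--\ref{sec:trade}, and the longer proofs are in the appendices.

\subsection{Prior work on heat and computational resources}

Kolchinsky~\cite{K23} extended Eq.~\eqref{eq:KW} to noisy classical and quantum processes. Ebtekar and Hutter~\cite{EH} derived such bounds from algorithmic fluctuation inequalities. These results cover more processes than ours, and they use Kolmogorov complexity without resource bounds. For local classical machines, Theorem~\ref{thm:lower} keeps the form of the bound of Ref.~\cite{K23} and replaces $K$ by $K^S$.

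The closest precursor is the work of Li and Vit\'anyi~\cite{LV96}; see also Refs.~\cite{BGLVZ,BW}. They count the bits erased by an otherwise reversible deterministic computation, relate this count to time-bounded complexity, and remark that space bounds behave in the same way. Our clocked construction follows the strategy used there: compress reversibly, then erase. In their model the erased bits are themselves a description of the input, which gives the lower bound. In our models there is no such record. Heat is real-valued, it fluctuates, and it can be absorbed at one step and released at another. More recently, Merhav~\cite{merhav} found the asymptotic cost per symbol of erasure by finite-state engines, and Condon \emph{et al.}~\cite{condon} studied heat functions of circuits.

Autonomous, or Brownian, computers go back to Bennett~\cite{bennett82}. In the models of Norton~\cite{norton} and Strasberg \emph{et al.}~\cite{strasberg}, entropy production grows at least logarithmically with the number of steps. Reference~\cite{strasberg} sets aside hill-shaped energy landscapes because the length of a run is not known in advance. We use a hill whose height follows the amount of tape in use. Doty \emph{et al.}~\cite{doty} avoid the logarithmic cost in another way, for sampling problems without input.

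\subsection{Notation}

Logarithms are in base 2, heat is in units of $kT\ln2$, and $\ell(x)$ is the length of a binary string $x$. Functions on strings may be partial, and their domains need not be prefix-free. In the numbered statements, an additive $O(1)$ depends only on the reference universal machine. Constant factors in space bounds may depend on the machine or algorithm under discussion, but never on its input.

\section{Background on Turing machines and AIT}
\label{sec:ait}

\subsection{Space-bounded computation}

We use three published results.
\begin{itemize}
\item[(R)] Given an undirected graph of size $N$ and two vertices, a deterministic algorithm with space $O(\log N)$ decides whether they are connected. If they are, it prints a path of length $N^{O(1)}$ between them~\cite{reingold}.
\item[(W)] A directed graph is \emph{Eulerian} if every vertex has equal indegree and outdegree. There is an absolute constant $\alpha\ge0$ for which the following holds. Given an Eulerian graph of size $N$, vertices $u,v$, and $t\le N$, the probability that the $t$-step random walk from $u$ ends at $v$ can be computed deterministically, to any fixed inverse-polynomial additive error, in space $O(\log N\,(\log\log N)^\alpha)$~\cite[Thm.~1.1]{AKMPSV}.
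\item[(L)] A TM is \emph{reversible} if every configuration has at most one successor and at most one predecessor. If $g$ is computable in linear space, then a reversible TM transforms $u$ into $(u,g(u))$ in linear space, leaving no other data~\cite{LMT}.
\end{itemize}
Parallel edges are harmless in (W), since one can subdivide every edge and double $t$. We apply (R) and (W) to graphs of size $2^{O(r)}$ that are never stored: each bit of the graph is recomputed in space $O(r)$ when it is needed. The total space is then $O(r)$ for (R) and $O(\lambda(r))$ for (W), where
\[
\lambda(r):=r(\log 2r)^\alpha .
\]

\subsection{Algorithmic information theory}

A \emph{decoder} is a deterministic TM with a one-way program tape, a read-only tape holding $y$, a write-only output tape, and work tapes. A string $z$ is a program for $x$ given $y$ if the decoder prints $x$ and halts after reading exactly $z$. For each $y$, the programs form a prefix-free set.

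Fix a universal decoder that simulates every other decoder, at the cost of a fixed program prefix and a constant factor in space~\cite{LVbook}. Let $K^S(x|y)$ be the length of its shortest program for $x$ given $y$ that uses at most $S$ work cells, and let $K=K^\infty$. We give the universal decoder a literal printing mode, so that for every $S\ge1$,
\begin{equation}
K(x|y)\le K^S(x|y)\le2\ell(x)+O(1).
\label{eq:literal}
\end{equation}
Kraft's inequality gives $\sum_x2^{-K(x|y)}\le1$. The value $K^S(x|y)$ can be computed in space $O(S+\ell(x)+\ell(y))$. One tries all programs allowed by Eq.~\eqref{eq:literal} and detects loops with a counter.

The following lemma is the usual coding theorem~\cite{LVbook}, with the space accounted for. It is proved in Appendix~\ref{app:coding}.

\begin{lemma}
\label{lem:coding}
Let $\sigma(r)\ge r$ be nondecreasing. Let $A$ be an algorithm that, given $r\ge1$ and strings $x,y$ of length at most $r$, computes a rational $\mu_r(x|y)\ge0$ in space $O(\sigma(r))$. There is a constant $c$ with the following property. If $y$ satisfies
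\begin{equation}
\sum_x\sup_r\mu_r(x|y)\le1,
\label{eq:semi}
\end{equation}
then for all $x$ and all $r\ge\max\{1,\ell(x),\ell(y)\}$,
\[
K^{c\sigma(r)}(x|y)\le-\log\bigl(\mu_r(x|y)+2^{-2r}\bigr)+K(A)+O(1).
\]
\end{lemma}

\section{Background on statistical physics}
\label{sec:phys}

\subsection{Physical setup}

A \emph{configuration} consists of a head state from a finite set, together with the contents and pointer positions of a fixed number of semi-infinite tapes. Each tape begins with a marker $\lm$ and holds finitely many non-blank symbols from a finite alphabet. A configuration \emph{fits in $s$ cells}, where $s\ge1$, if all pointers and non-blank symbols lie within $s$ cells of the markers. There are $2^{O(s)}$ such configurations.

The configuration $\inn(x)$ has the head in its start state, $x$ on the first tape, blanks elsewhere, and every pointer on the first cell. The configuration $\out(y)$ is defined in the same way with the halt state, which is distinct from the start state.

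A \emph{rule} $\rho$ prescribes a head state and the symbols in a bounded window around each pointer. When these are present, the rule replaces them by a fixed new state and fixed new symbols, and shifts each pointer by a fixed amount within its window. A rule is therefore an injective partial map on configurations, and its inverse is also a rule. Applying $\rho$ releases heat $q_\rho$ to a bath at temperature $T$. This heat may be negative, and it may be supplied by a work reservoir.

A \emph{machine} $B$ has finitely many rules. Throughout, we assume that each of its numerical parameters can be approximated within $2^{-m}$ in space $O(m)$. Rational numbers and their logarithms qualify. A description of $B$ consists of its rule table and programs for these approximations, and $K(B)$ is the complexity of that description.

\subsection{Realizations of a TM}

The rules of an \emph{autonomous machine} come in inverse pairs $\rho,\bar\rho$. Each applicable rule fires at a fixed rate $k_\rho>0$, and local detailed balance gives $q_\rho=\log(k_\rho/k_{\bar\rho})$. When the tapes have $s$ cells, transitions to configurations that do not fit are suppressed.

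Such a machine \emph{maps $x$ to $y$ in space $s$ with reliability $p>0$} if two conditions hold whenever it is started in $\inn(x)$ with $s'\ge s$ cells. First, the expected heat released by time $t$ stays bounded as $t\to\infty$. Second, the probability of being in $\out(y)$ converges to a limit of at least $p$. Nothing is assumed about the speed of convergence.

The next lemma is standard~\cite{schnakenberg}; a proof is included in Appendix~\ref{app:energy}.

\begin{lemma}
\label{lem:energy}
On finite tapes, the expected heat stays bounded if and only if there is a function $E$ on the reachable configurations such that $q_\rho=E(a)-E(b)$ for every transition $b=\rho(a)$. In that case the limiting distribution is $\pi\propto2^{-E}$.
\end{lemma}

All paths from $\inn(x)$ to $\out(y)$ therefore release the same heat
\begin{equation}
Q=\log\frac{\pi(\out(y))}{\pi(\inn(x))},
\label{eq:Qaut}
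\end{equation}
which does not depend on $s'$. We call this the heat of the computation.

In a \emph{clocked machine}, each step applies an applicable rule $\rho$ with a fixed probability $P_\rho>0$. No rule enters the start state or leaves the halt state. For all configurations $a$ and $b$ we require
\begin{equation}
\sum_{\rho\text{ applicable to }a}P_\rho\le1,
\qquad
\sum_{(a',\rho):\,\rho(a')=b}P_\rho2^{-q_\rho}\le1 .
\label{eq:step}
\end{equation}
Any missing probability in the first sum represents failure. The second inequality is the second law for one step. For a deterministic step it is the condition of Ref.~\cite[Prop.~1]{KW}. For a stochastic step it follows from the detailed fluctuation theorem~\cite[Eq.~(12)]{K23}.

A clocked machine \emph{maps $x$ to $y$ in space $s$ with reliability $p$ and heat $Q$} if some set $\mathcal E$ of runs from $\inn(x)$ to $\out(y)$ has probability $p$ and conditional mean heat $Q$, and every run in $\mathcal E$ fits in $s$ cells and has at most $2^s$ steps. Allowing $2^{O(s)}$ steps changes $s$ only by a constant factor. A halting deterministic run in $s$ cells always has at most $2^{O(s)}$ steps.

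A machine of either kind \emph{realizes} $f$ if it maps every $x\in\dom f$ to $f(x)$ with reliability at least $1/2$. Its space and heat are then functions of $x$.

\section{Local realizations}
\label{sec:local}

By Ref.~\cite[Prop.~1]{KW}, a function $G$ is the heat function of some unrestricted realization of $f$ exactly when
\begin{equation}
\sum_{x:f(x)=y}2^{-G(x)}\le1\qquad\text{for all }y.
\label{eq:kraft}
\end{equation}
For computable $G$, restricting to local rules costs only a constant. We state this for integer values, since a computable real function can be rounded up computably with an increase of at most 2.

\begin{theorem}
\label{thm:build}
Let $G:\dom f\to\{0,1,2,\dots\}$ satisfy Eq.~\eqref{eq:kraft}. Suppose that a TM $M$ halts exactly on $\dom f$ and writes $f(x)$ and $1^{G(x)}$. Let $s(x)\ge1$ be the number of cells it uses, counting input and output.
\begin{enumerate}
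\item[(a)] For every integer $D\ge2$, an autonomous machine realizes $f$ in space $O(s(x))$, with heat $G(x)+D$ and reliability $1/(1+2^{2-D})$. Its description can be computed from $M$ and $D$.
\item[(b)] A deterministic clocked machine realizes $f$ in space $O(s(x))$, with heat $G(x)+1$ and reliability 1.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:build}. In part (a), an ordinary irreversible TM is allowed to run in both directions. It can then wander through a vast number of configurations. We make each tape cell in use carry enough energy to outweigh their number. This energy is borrowed from the bath and is returned at the end.

In part (a), the total entropy produced in relaxing from $\inn(x)$ is $-\log\pi(\inn(x))\le G(x)+D+1$ bits. For injective $f$ we may take $G=0$ and $D=2$. The entropy production is then at most three bits, however long the computation is.

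\section{Dominating realization}
\label{sec:dom}

\subsection{Minimal heat in bounded space}

Our main result is the following lower bound.

\begin{theorem}
\label{thm:lower}
For every machine $B$ there is a constant $c_B$ with the following property. Suppose that $B$ maps $x$ to $y$ in space $s$ with reliability $p$ and heat $Q$.
\begin{enumerate}
\item[(a)] If $B$ is autonomous and $p\ge1/2$, then
\[
Q\ge K^{c_Bs}(x|y)-K(B)-O(1).
\]
\item[(b)] If $B$ is clocked and $p\ge2^{-s}$, then
\[
Q+\log\frac1p\ge K^{c_B\lambda(s)}(x|y)-K(B)-O(1).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The second law implies that few inputs can reach $y$ with little heat. The task is to list those inputs deterministically, without using much more memory than the stochastic machine does.

For an autonomous machine the heat is the same on every path, so it is enough to find one path. For a clocked machine we add the accumulated heat as a coordinate. We show that, on the runs that matter, this coordinate stays within $O(s)$ of zero even over exponentially many steps. The second law then allows the enlarged process to be embedded in a random walk on an Eulerian graph of size $2^{O(s)}$.

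\subsection{Attaining the bound}

Call an integer function $s$ on $\dom f$ a \emph{constructible space bound for $f$} if $s(x)\ge\max\{1,\ell(x),\ell(f(x))\}$ and some TM with halting set $\dom f$ computes both $f(x)$ and $s(x)$ in space $O(s(x))$. The space used by any TM for $f$, counting input and output, is an example. Define
\begin{equation}
Q_s(x):=K^{s(x)}(x|f(x)).
\end{equation}

\begin{theorem}
\label{thm:dom}
Let $s$ be a constructible space bound for $f$. Then $f$ is realized in space $O(s(x))$ by an autonomous machine with heat $Q_s(x)+2$, and by a deterministic clocked machine with heat $Q_s(x)+1$.

If a machine $B$ realizes $f$ in space $s_B$ with heat function $Q_B$, then
\[
Q_s(x)\le Q_B(x)+K(B)+O(1)
\]
whenever $c_Bs_B(x)\le s(x)$ in the autonomous case, and whenever $c_B\lambda(s_B(x))\le s(x)$ in the clocked case.
\end{theorem}

\begin{proof}
The function $Q_s$ satisfies Eq.~\eqref{eq:kraft} because $K^S\ge K$. By Eq.~\eqref{eq:literal} and the remarks after it, $Q_s(x)$ can be written in unary in space $O(s(x))$. Theorem~\ref{thm:build} gives the two machines. The inequality follows from Theorem~\ref{thm:lower}, since $K^S$ is nonincreasing in $S$.
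\end{proof}

In particular, the inequality holds for all but finitely many $x$ if $s_B=o(s)$ in the autonomous case, or $\lambda(s_B)=o(s)$ in the clocked case.

\subsection{Comparison with the unrestricted dominating realization}

First, our results contain Eq.~\eqref{eq:KW}. Let $Q$ be the heat function of a computable realization of $f$ in the sense of Ref.~\cite{KW}, local or not. Round it up to a computable integer function $G\le Q+2$. Theorem~\ref{thm:build}(a) with $D=2$ gives a machine $B$ with heat at most $Q+4$ and with $K(B)\le K(Q)+K(f)+O(1)$. Theorem~\ref{thm:lower}(a) then yields
\[
Q(x)\ge K^{O(s(x))}(x|f(x))-K(Q)-K(f)-O(1),
\]
where $s$ is as in Theorem~\ref{thm:build}. Dropping the space bound gives Eq.~\eqref{eq:KW}. Reference~\cite{KW} also treats upper-semicomputable heat functions, which we do not consider.

Second, the bounded \emph{thermodynamic complexity} found in Ref.~\cite{KW} survives. Let $f$ be computed by a universal TM for which a finite automaton can turn $y$ into a program $x_y$ that prints $y$, as in the usual encodings. Then $K^S(x_y|y)$ is bounded for some fixed $S$, and $s(x_y)\ge\ell(y)\ge S$ for all but finitely many $y$. Hence each machine of Theorem~\ref{thm:dom} can produce every output with bounded heat, although it has only finitely many local rules.

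\section{Heat vs.\ space tradeoff}
\label{sec:trade}

Consider the erasure map $f(x)=0^{\ell(x)}$, which is also the example in Ref.~\cite{KW}. A standard diagonal argument shows how much the space bound can matter.

\begin{proposition}
\label{prop:erase}
Let $s(n)\ge n+1$ be an integer function computable in space $O(s(n))$, and let $c\ge1$ be an integer. There are strings $x_n$ of length $n$ such that $K(x_n|0^n)$ is bounded and $K^{cs(n)}(x_n|0^n)\ge n$. Moreover, some autonomous machine realizes erasure in space $O(s(n))$, with heat $3$ on each $x_n$ and heat $n+3$ on every other string of length $n$.
\end{proposition}

\begin{proof}
There are fewer than $2^n$ programs shorter than $n$. We may therefore let $x_n$ be the first string of length $n$ with $K^{cs(n)}(x_n|0^n)\ge n$. It is computable from $0^n$ in space $O(s(n))$, so $K(x_n|0^n)$ is bounded. Put $G(x_n)=1$, and $G(x)=n+1$ for the other strings of length $n$. This satisfies Eq.~\eqref{eq:kraft}, and Theorem~\ref{thm:build}(a) applies with $D=2$.
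\end{proof}

Take $s(n)=(n+1)^2$ and $c=1$. The lower bounds based on $K(x_n|0^n)$ do not grow with $n$. By Theorem~\ref{thm:lower}, however, every machine $B$ of either kind that realizes erasure in linear space generates at least $n-K(B)-O(1)$ bits on $x_n$, for all large $n$. With quadratic space, three bits suffice.

The proposition also shows that the domination in Theorem~\ref{thm:dom} is sharp for autonomous machines. Let $B$ be any autonomous realization of erasure in space $s_B=O(s)$, and choose $c$ so that $c_Bs_B\le cs$. Then $B$ generates at least $n-K(B)-O(1)$ bits on $x_n$, while another autonomous machine with space $O(s)$ generates three. Thus no member of this class dominates the whole class.

\section{Discussion}

For the local machines studied here, the least heat is the length of a shortest description of the input given the output, provided that the description can be decoded in about the memory the machine has. The upper and lower bounds agree up to an additive constant in heat. They agree in space up to a constant factor for autonomous machines, and up to a polylogarithmic factor for clocked machines.

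That last factor enters only through (W). An algorithm with $\alpha=0$ would remove it without any change to the proof. Such an algorithm would follow from the promise-problem form of $\mathsf L=\mathsf{BPL}$~\cite{AKMPSV}. A proof of $\mathsf L=\mathsf{BPL}$ has recently been announced~\cite{openai}; none of our results relies on it.

We have not bounded the heat of quantum machines, or of clocked machines that run for more than exponential time. We have not charged for blank tape or for the external clock. Finally, our optimal machines search through programs, and the autonomous ones must climb an energy barrier proportional to their memory. The least heat under simultaneous limits on memory and time remains to be determined.

\appendix

\section{Proof of Lemma~\ref{lem:coding}}
\label{app:coding}

Fix $y$ satisfying Eq.~\eqref{eq:semi}. List the triples $(r,x,k)$ with $r\ge\max\{1,\ell(x),\ell(y)\}$ and $0\le k\le2r$, first by $r$ and then lexicographically. Call a triple a \emph{request} if $\mu_r(x|y)\ge2^{-k}$ and no earlier triple with the same $x$ and $k$ has this property.

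The requests for a given $x$ have distinct values of $k$, so their weights $2^{-k}$ sum to at most $2\sup_r\mu_r(x|y)$. The total weight is thus at most 2. Give the requests consecutive subintervals of $[0,1)$, of lengths $2^{-k-1}$. Each subinterval contains a dyadic interval of length $2^{-k-2}$. The binary name of the first such interval is the code word of the request. It has length $k+2$, and the code words form a prefix-free set.

A fixed decoder first reads a shortest program for $A$. It then generates the code words in order, keeping the string $w$ of further program bits that it has read. For each code word, it reads more bits as long as $w$ is a proper prefix of that word. If $w$ equals the word, it prints the corresponding $x$ and halts. Since the code is prefix-free, the decoder reads exactly the code word supplied to it.

Up to stage $r$, the decoder stores one triple, the string $w$, and an interval endpoint of $O(r)$ bits. It recognizes requests by rerunning $A$ on stages up to $r$. Its space is therefore $O(\sigma(r))$.

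If $\mu_r(x|y)\ge2^{-2r}$, then a request for $x$ with $k=\lceil-\log\mu_r(x|y)\rceil$ occurs by stage $r$. This gives a program of length $K(A)+k+O(1)$, and the claim follows because $\mu_r+2^{-2r}\le2\mu_r$. Otherwise $-\log(\mu_r+2^{-2r})\ge2r-1$, and the claim follows from Eq.~\eqref{eq:literal}. \qed

\section{Proof of Lemma~\ref{lem:energy}}
\label{app:energy}

Since rules come in inverse pairs, the reachable configurations form a finite irreducible chain. Let $\pi$ be its stationary distribution. For a transition $b=\rho(a)$, put $J=\pi(a)k_\rho$ and $\bar J=\pi(b)k_{\bar\rho}$. The mean rate of heat release converges to
\[
\sum_{(a,\rho)}Jq_\rho=\sum_{(a,\rho)}J\log\frac{J}{\bar J}
=\frac12\sum_{(a,\rho)}(J-\bar J)\log\frac J{\bar J}.
\]
The first equality uses stationarity. If the expected heat is bounded, this rate is zero, so $J=\bar J$ for every transition and we may take $E=-\log\pi$. Conversely, if $E$ exists, the heat along any path is a difference of two values of $E$, and $2^{-E}$ satisfies detailed balance. \qed

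\section{Proof of Theorem~\ref{thm:build}}
\label{app:build}

\subsection{Autonomous machine}

We use one tape and write the head state immediately before the scanned symbol. Besides $0$, $1$, the blank $\bl$, and $\lm$, the alphabet has a right marker $\rmk$ and a separate set $\Gamma$ of \emph{marked} symbols, which includes $\hat0,\hat1,\square$. The head states are the start state $\mathsf I$, a state $\mathsf O$, the halt state $\mathsf H$, and a set $\mathcal C$ of \emph{core} states, which includes $h_0$ and $h_f$. We omit trailing blanks.

\emph{The core.} A configuration has \emph{core form}, of size $m$, if it is $\lm\,u\,h\,v\,\rmk$ with $h\in\mathcal C$ and $uv\in\Gamma^m$. The core is a deterministic TM with three types of rule.
\begin{itemize}
\item Ordinary rules replace marked symbols by marked symbols and leave the markers in place. Before and after such a rule, the pointer is on a marked symbol or on $\rmk$. The heat is 0 or 1.
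\item Growth rules $h\,\rmk\,\bl\to h'\,\square\,\rmk$ have heat $-C$.
\item Shrinking rules $h\,\square\,\rmk\to h'\,\rmk\,\bl$ have heat $C$.
\end{itemize}
These rules and their inverses preserve core form.

When started in $\lm\,u\,h_0\,\rmk$, the core checks that $u=\hat x$ for a binary string $x$, and gets stuck if it is not. It then simulates $M$ on $x$, growing the marked region as needed. If $M$ halts, the core deletes $1^{G(x)}$ with one step of heat 1 for each symbol. All its other ordinary steps have heat 0. Finally it clears its work, shrinks the region, and enters $h_f$ in the configuration $\lm\,\widehat{f(x)}\,h_f\,\rmk$. No core rule leaves $h_f$. This run uses $O(s(x))$ cells and need not be logically reversible. Choose an integer $C$ with $2^C\ge4|\Gamma||\mathcal C|$.

\emph{The remaining rules.} For $\beta\in\{0,1\}$, add
\[
\begin{array}{ll@{\qquad\qquad}ll}
\mathsf I\,\beta\to\hat\beta\,\mathsf I & (\text{heat }-C), &
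\mathsf I\,\bl\to h_0\,\rmk & (\text{heat }-C),\\[2pt]
h_f\,\rmk\to\mathsf O\,\bl & (\text{heat }C), &
\hat\beta\,\mathsf O\to\mathsf O\,\beta & (\text{heat }C),\\[2pt]
\lm\,\mathsf O\to\lm\,\mathsf H & (\text{heat }D). & &
\end{array}
\]
Symbols that are not shown are arbitrary and unchanged. Call all the rules so far \emph{forward} rules. Give each forward rule the rate $2^{q_\rho}$, and add its inverse with rate 1.

\emph{The component of $\out(y)$.} At most one forward rule applies to any configuration, and none applies to $\out(y)$. Hence, on an unbounded tape, the component of $\out(y)$ is the tree of configurations whose forward run reaches $\out(y)$. This is the familiar reason why deterministic computations can be made symmetric~\cite{LP}. Let $E(z)$ be the heat of the forward run from $z$ to $\out(y)$. Then $q_\rho=E(a)-E(b)$ for every transition $b=\rho(a)$ in the tree.

Following the rules backward from $\out(y)$ shows that its other members are of three kinds.
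\begin{enumerate}
\item Those in state $\mathsf O$ are the configurations $\lm\,\hat u\,\mathsf O\,v$ with $uv=y$. They have $E=D+C\ell(u)$.
\item Those in core states lead, by core rules, to $\lm\,\hat y\,h_f\,\rmk$. They therefore have core form. If the size is $m$, then $E-D-C(m+1)$ counts the remaining ordinary steps of heat 1. In particular $E\ge D+C(m+1)$.
\item Those in state $\mathsf I$ lead to a member of the form $\lm\,u\,h_0\,\rmk$. Because of the initial check, $u=\hat x$ with $f(x)=y$. They are therefore the configurations $\lm\,\hat u\,\mathsf I\,v$ with $uv=x$ and $f(x)=y$. They have $E=D+G(x)+C\ell(u)$.
\end{enumerate}
In particular $E(\inn(x))=G(x)+D$. There are $|\mathcal C|(m+1)|\Gamma|^m$ configurations of core form and size $m$. Using Eq.~\eqref{eq:kraft} and the choice of $C$,
\begin{align*}
\sum_{z\ne\out(y)}2^{-E(z)}
&\le2^{-D}\Bigl[\Bigl(1+\sum_{x:f(x)=y}2^{-G(x)}\Bigr)\sum_{j\ge0}4^{-j}
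+\sum_{m\ge0}(m+1)4^{-m-1}\Bigr]\\
&\le2^{-D}\Bigl[\frac83+\frac49\Bigr]<2^{2-D}.
\end{align*}

Now take any finite tape long enough for the forward run from $\inn(x)$. The configurations reachable from $\inn(x)$ form a subtree that contains $\out(y)$. By Lemma~\ref{lem:energy}, the expected heat is bounded and the limiting probability of $\out(y)$ is at least $1/(1+2^{2-D})$. The heat of the computation is $G(x)+D$. The construction is effective in $M$ and $D$. \qed

\subsection{Clocked machine}

\emph{Reversible subroutines.} Reversible TMs can be composed and run backward~\cite{bennett73}. They can also be placed in a loop, provided that the tape distinguishes the first entry into the loop from later entries.

This extends (L) to a partial function $g$ whose space requirement $S(u)$ is not known in advance. For $k=0,1,2,\dots$, apply (L) to the function that takes $(u,1^k)$ to $g(u)$ if the computation halts within $k$ cells, and to a failure symbol otherwise. After a failure, clear this known symbol and increase $k$. The first entry is distinguished by $k=0$. After a success, copy $g(u)$ and run the search backward. This transforms $u$ into $(u,g(u))$ reversibly, in space $O(\ell(u)+S(u))$.

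\emph{A prefix code.} For each $y$, order the strings in $f^{-1}(y)$ by $s(x)$ and then lexicographically. They can be listed up to $x$ in space $O(s(x))$, by running $M$ with increasing space limits and detecting loops. Give them consecutive intervals of lengths $2^{-G(x)}$. These fit in $[0,1)$ by Eq.~\eqref{eq:kraft}. As in Appendix~\ref{app:coding}, we obtain prefix-free code words $z_x$ of lengths $G(x)+1$. Since $G\le s$, both $x\mapsto(y,z_x)$ and its inverse are computable in space $O(s(x))$.

Let $\chi(y,w)$ be 1 if $w$ is a code word for $y$, and 0 if $w$ is a proper prefix of one. To compute it, find the first code word that begins with $w$ and test whether it equals $w$. If $w$ is a prefix of $z_x$, this search ends no later than $z_x$, and so uses space $O(s(x))$.

\emph{The machine.} It first transforms $x$ into $(x,y,z_x)$ reversibly. It then removes $x$ by running backward the subroutine that transforms $(y,z_x)$ into $(y,z_x,x)$. It keeps $w=z_x$ on a separate tape, sets a flag to 1, and enters the following loop.
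\begin{enumerate}
\item Compute $\chi(y,w)$, add it to the flag modulo 2, and uncompute it.
\item If $w$ is empty, leave the loop.
\item Erase the last bit of $w$ and return to step 1 by a rule that requires the flag to be 0.
\end{enumerate}
On the run from $\inn(x)$ the flag is 0 after every execution of step 1, because the code is prefix-free. The two ways of entering step 1 have different flag values, so they merge no configurations. After the loop, the machine clears the known flag and halts in $\out(y)$.

The only configurations with two predecessors are those produced by the two erasing rules, one for each value of the bit. Give these rules heat 1 and all other rules heat 0. Then Eq.~\eqref{eq:step} holds. The run generates heat $\ell(z_x)=G(x)+1$ and uses $O(s(x))$ cells, hence $2^{O(s(x))}$ steps. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

In each case we construct an algorithm $A$ for Lemma~\ref{lem:coding}. It is obtained effectively from the description of $B$, so $K(A)\le K(B)+O(1)$.

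\subsection{Autonomous machines}

Given $r,x',y$, consider the undirected graph of transitions between configurations that fit in $r$ cells. Use (R) to look for a path from $\inn(x')$ to $\out(y)$. If there is none, put $\mu_r(x'|y)=0$.

Otherwise let $q$ be the heat of the path, using the first suitable rule for each edge. The path has $2^{O(r)}$ steps. Summing their heats to $O(r)$ binary places gives an integer $j$ with $q\le j\le q+2$. Put $\mu_r(x'|y)=2^{-j}$ if $0\le j\le2r$, and $\mu_r(x'|y)=0$ otherwise. This takes space $O(r)$.

Suppose that $B$ maps $x$ to $y$ in space $s$ with reliability at least $1/2$. Take finitely many distinct strings $x_i$ and stages $r_i$ with $\mu_{r_i}(x_i|y)>0$. Choose a tape length $s'\ge\max\{s,r_1,r_2,\dots\}$. Every $\inn(x_i)$ then lies in the component of $\out(y)$, which is also the component of $\inn(x)$. By Lemma~\ref{lem:energy},
\[
\sum_i\mu_{r_i}(x_i|y)\le\sum_i\frac{\pi(\inn(x_i))}{\pi(\out(y))}\le1,
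\]
because $\pi(\out(y))\ge1/2$. This proves Eq.~\eqref{eq:semi}.

For $x'=x$ and $r=s$, a path exists and has heat $Q$. Moreover $Q\ge0$ by Eq.~\eqref{eq:Qaut}, so $j\ge0$. Whether or not $j\le2s$, we have
\[
\mu_s(x|y)+2^{-2s}\ge2^{-j}\ge2^{-Q-2}.
\]
Lemma~\ref{lem:coding} with $\sigma(r)=r$ proves part (a). \qed

\subsection{Clocked machines}

For a path $\omega$ of configurations and rules, write $P(\omega)$ for the product of its rule probabilities and $q(\omega)$ for its heat. Put $R(\omega)=P(\omega)2^{-q(\omega)}$.

By Eq.~\eqref{eq:step}, the weights $P_\rho2^{-q_\rho}$ define a substochastic chain that runs backward. Thus the paths of a given length that end in a given configuration have total $R$-weight at most 1. The backward chain cannot continue from the start state. Distinct runs from input configurations to $\out(y)$ are therefore disjoint events for this chain, and
\begin{equation}
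\sum_x\ \sum_{\omega:\,\inn(x)\to\out(y)}R(\omega)\le1 .
\label{eq:back}
\end{equation}

Choose an integer $\gamma\ge1$ such that at most $2^{\gamma r}$ configurations fit in $r$ cells, for every $r\ge1$. Choose $r_0\ge1$ with
\[
2^{r_0}\ge2\max_\rho|q_\rho|\qquad\text{and}\qquad 2^{r_0}\ge8/\min_\rho P_\rho .
\]
Both can be found from the description of $B$. For $r\ge r_0$, put $H=12\gamma r$. Let $\Omega_r(x,y)$ be the set of runs from $\inn(x)$ to $\out(y)$ that fit in $r$ cells and have at most $2^r$ steps. Call such a run \emph{tame} if every initial segment has heat in $[-H,H]$. Let $m_r(x|y)$ be the total $R$-weight of the tame runs.

The first step is to show that only tame runs matter.

\begin{lemma}
\label{lem:tame}
Let $r\ge r_0$. If $\mathcal E\subseteq\Omega_r(x,y)$ has probability $p\ge2^{-r}$ and conditional mean heat $Q$, then
\[
p\,2^{-Q}\le4\bigl(m_r(x|y)+2^{-2r}\bigr).
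\]
\end{lemma}

\begin{proof}
Call a run in $\Omega_r(x,y)$ \emph{exceptional} if an initial segment has heat below $-H$, or a final segment has heat below $-H/2$.

A segment with heat below $-H$ satisfies $P\le2^{-H}R$. Summing over the $2^r$ possible lengths and the at most $2^{\gamma r}$ possible endpoints bounds the probability of the first alternative by $2^{r+\gamma r-H}$.

For the second alternative, fix the time at which the final segment starts and its length. Whatever the configuration at that time, the conditional probability of such a segment is at most $2^{-H/2}$, because the segment ends in the fixed configuration $\out(y)$. There are at most $2^{2r}$ choices of time and length. Hence the exceptional runs have probability at most
\[
2^{r+\gamma r-H}+2^{2r-H/2}\le2^{-10r}+2^{-4r}\le2^{-3r}.
\]

Remove them from $\mathcal E$. Let the remaining set $\mathcal E'$ have probability $p'$ and conditional mean heat $Q'$. The fraction removed is at most $2^{-2r}$, so $p'\ge p/2$. Every run has $|q(\omega)|\le2^r\max_\rho|q_\rho|$, so
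\[
|Q-Q'|\le2^{-2r}\cdot2^{r+1}\max_\rho|q_\rho|\le1.
\]

A run in $\mathcal E'$ that is not tame has an initial segment with heat above $H$. The rest of the run has heat at least $-H/2$, so its total heat exceeds $H/2$. These runs have total $R$-weight at most $2^{-H/2}\le2^{-2r}$. Jensen's inequality now gives
\[
\tfrac14p\,2^{-Q}\le p'2^{-Q'}\le\sum_{\omega\in\mathcal E'}R(\omega)\le m_r(x|y)+2^{-2r}.\qedhere
\]
\end{proof}

The second step is to estimate the tame weight. We use the standard picture in which a bath that has received heat $h$ has $2^h$ times as many microstates as before; compare Ref.~\cite{EH}.

\begin{lemma}
\label{lem:lift}
Given $r\ge r_0$ and strings $x,y$ of length at most $r$, one can compute in space $O(\lambda(r))$ a rational $\mu_r(x|y)\ge0$ such that
\[
\tfrac14m_r(x|y)-2^{-2r}\le\mu_r(x|y)\le\sum_{\omega\in\Omega_r(x,y)}R(\omega).
\]
\end{lemma}

\begin{proof}
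Put $\delta=2^{-r-1}$ and $L=H+2r$. Compute $\tilde q_\rho\in\delta\mathbb Z$ with $q_\rho\le\tilde q_\rho\le q_\rho+2\delta$. Over at most $2^r$ steps, this rounding increases the heat by at most 1.

Take as vertices the pairs $(a,h)$, where $a$ fits in $r$ cells and $h\in\delta\mathbb Z\cap[-H,H+1]$. By arithmetic with $O(r)$ digits, compute integers $W_h$ and $n_{h,\rho}$ such that
\[
2^{L+h}<W_h\le2^{L+h}+2,\qquad
2^{L+h}P_\rho-2\le n_{h,\rho}\le2^{L+h}P_\rho .
\]
They are positive because $L+h\ge2r$ and $r\ge r_0$. Draw $n_{h,\rho}$ edges from $(a,h)$ to $(\rho(a),h+\tilde q_\rho)$ whenever both are vertices.

By the first inequality in Eq.~\eqref{eq:step}, the outdegree of $(a,h)$ is less than $W_h$. By the second, the indegree of $(b,h)$ is at most
\[
\sum_{(a,\rho):\,\rho(a)=b}2^{L+h-\tilde q_\rho}P_\rho\le2^{L+h}<W_h .
\]

Add new vertices $d_0,\dots,d_{2^r}$. Raise the outdegree of each $(a,h)$ to $W_h$ by edges into $d_0$. Raise its indegree to $W_h$ by edges from $d_{2^r}$. The two operations add the same number $\Delta$ of edges, since total indegree equals total outdegree. Join each $d_i$ to $d_{i+1}$ by $\Delta$ edges. The resulting graph is Eulerian and has size between $2^r$ and $2^{O(r)}$. Each bit of its description is computable in space $O(r)$. A walk of at most $2^r$ steps that enters $d_0$ cannot return to an original vertex.

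In this graph, an edge for the rule $\rho$ is taken with probability $n_{h,\rho}/W_h$, and
\[
P_\rho\ge\frac{n_{h,\rho}}{W_h}\ge P_\rho\Bigl(1-\frac{4}{2^{2r}P_\rho}\Bigr)\ge P_\rho\bigl(1-2^{-r-1}\bigr).
\]
Let $w_{t,h}$ be the probability that the $t$-step walk from $(\inn(x),0)$ ends at $(\out(y),h)$. Put
\[
\tilde m=\sum_{t=1}^{2^r}\sum_h2^{-h}w_{t,h}.
\]

This is a sum over runs in $\Omega_r(x,y)$. Each run contributes at most $R(\omega)$, since probabilities were rounded down and heats were rounded up. A tame run stays in the allowed range of $h$ after rounding. It retains at least half its probability, and its heat increases by at most 1. It therefore contributes at least $R(\omega)/4$. Thus
\[
\tfrac14m_r(x|y)\le\tilde m\le\sum_{\omega\in\Omega_r(x,y)}R(\omega).
\]

The sum defining $\tilde m$ has $2^{O(r)}$ terms, with coefficients at most $2^H$. Inverse-polynomial accuracy in (W) therefore suffices to approximate $\tilde m$ within $2^{-2r-1}$, in space $O(\lambda(r))$. Subtract $2^{-2r-1}$ from the approximation, and replace a negative result by 0. This gives $\mu_r(x|y)$.
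\end{proof}

To finish, put $\mu_r=0$ for $r<r_0$. Equation~\eqref{eq:back} and Lemma~\ref{lem:lift} imply Eq.~\eqref{eq:semi} for every $y$. Suppose that $B$ maps $x$ to $y$ in space $s$ with reliability $p\ge2^{-s}$ and heat $Q$, and take $r=\max\{s,r_0\}$. Lemmas~\ref{lem:tame} and~\ref{lem:lift} give
\[
p\,2^{-Q}\le4\bigl(m_r(x|y)+2^{-2r}\bigr)\le20\bigl(\mu_r(x|y)+2^{-2r}\bigr).
\]
Since $\lambda(r)=O(\lambda(s))$, Lemma~\ref{lem:coding} with $\sigma=\lambda$ proves part (b). \qed

\end{document}
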